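# Fictitious Play against Bounded Recall: Robust Failure to Coordinate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Fictitious Play player with unbounded recall who faces one with recall $k$. They coordinate in almost every 2x2 coordination game, but this does not extend to larger games. We construct an open set of 3x3 coordination games and an open set of initial beliefs on which they never coordinate, for every sufficiently large $k$, when initial beliefs have the weight of $2k$ observations. The player with bounded recall then earns less than his minmax payoff in the long run. For almost all of these beliefs, so does his opponent. When initial beliefs have weight one, as in Sela and Herreiner (1997), the same conclusions hold for every large $k$ and every $N\ge4$ on open sets of NxN coordination games and beliefs that depend on $k$.

JEL Classification Numbers: C72, D83.

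Keywords: Learning, Fictitious Play, Bounded Recall, Coordination Games, Minmax Payoff.

## 1. Introduction

In the *Fictitious Play* (FP) process of Brown (1951), a player best replies to the empirical distribution of all his opponent's past actions. In *Bounded Fictitious Play* (BFP) he uses only the last $k$ of them. Fudenberg and Kreps (1993) and Young (1993) observed that FP players may miscoordinate in every period of a 2x2 coordination game, and so earn less than their minmax payoffs. Sela and Herreiner (1997), henceforth SH, argued that this is exceptional. Their main message is that one unbounded memory is enough: two BFP players may fail to coordinate on an open set of games, but a FP player eventually coordinates with any BFP player and so secures his minmax payoff. They work with 2x2 games and indicate an extension to NxN pure coordination games.

We ask how far this conclusion reaches. In 2x2 games it holds outside a set of measure zero, although not in every game as SH state (Proposition 1). Against recall one it also holds in almost every 3x3 coordination game (Proposition 2).

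Against long recall it fails robustly. Take rock-paper-scissors in which the loser pays a fine, the winner gets nothing, and a draw gives both players a small reward. This is a coordination game. For suitable fines we show that a FP player and a BFP player can be trapped in a stable cycle that contains no draw. One open set of 3x3 games and beliefs works for all large $k$, provided initial beliefs count as $2k$ observations (Theorem A). By Proposition 1, no smaller game can do this. SH count the initial belief as one observation. Under that convention we need a fourth action, and the open sets depend on $k$ (Theorem B). In both cases the BFP player earns less than his minmax payoff, and for almost all beliefs in the open set the FP player does too. These are not pure coordination games, so they do not contradict the extension indicated by SH.

The closest earlier example is due to Foster and Young (1998), who show that two FP players can cycle in a larger coordination game. Our cycle visits six profiles, like that of Shapley (1964). Analyzing a cycle through a linear map on its run lengths goes back to Shapley and to Krishna and Sjöström (1998). The runs in Shapley's cycle grow without bound, and a FP player who switches with vanishing frequency does secure his minmax payoff (Fudenberg and Levine (1995), Monderer, Samet and Sela (1997)). In our cycle the opponent's recall keeps the runs bounded, so the FP player's losses at his switches accumulate. We know of no earlier robust failure of coordination between a FP player and a BFP player.[^1]

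[^1]: Burridge (2015) finds limit cycles caused by long finite memory in a population playing rock-paper-scissors, which is not a coordination game. Our references to SH are to the 1997 discussion paper.

## 2. Preliminaries

Each player has actions $1,\dots,N$. At the profile $(i,j)$ player 1 receives $A(i,j)$ and player 2 receives $B(i,j)$. The game is a *coordination game* if every $(a,a)$ is a strict Nash equilibrium. It is *pure* if all other payoffs are zero. The *minmax payoff* of player 1 is $\min_q\max_i A(i,q)$, where $q$ ranges over mixed strategies, and similarly for player 2.

The profile in period $t\ge1$ is $(i_t,j_t)$, and the players *coordinate* in period $t$ if $i_t=j_t$. Player 1 is a FP player and player 2 is a BFP player with recall $k$. They have initial beliefs $\beta^1,\beta^2$ of *weight* $w>0$. Each chooses an action with maximal *score*, where the scores are

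$$u_a(t)=wA(a,\beta^1)+\sum_{s<t}A(a,j_s),$$

$$v_a(t)=\begin{cases}wB(\beta^2,a)+\sum_{s<t}B(i_s,a), & t\le k,\\[2pt] \sum_{s=t-k}^{t-1}B(i_s,a), & t>k.\end{cases}$$

The model of SH is the case $w=1$. All our results hold for every way of breaking ties.

We say that a player *falls below his minmax payoff* if the upper limit of his average realized payoff is strictly smaller than it. "Almost every" refers to Lebesgue measure.

## 3. Results

We begin with 2x2 games. Let $p$ and $q$ be the probabilities that players 1 and 2 assign to action 1 in the mixed equilibrium.

**Proposition 1:** Consider a 2x2 coordination game in which $kp$ is not an integer, and let $m=\lceil kp\rceil$.

1. If $1-q\ne m/(k+1)$, the players coordinate from some period on, for all initial beliefs and weights.
2. If $p=1-q=m/(k+1)$ and $w=1$, there is a nonempty open set of initial beliefs from which they never coordinate.

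**Proof:** The difference $u_1(t)-u_2(t)$ is a positive multiple of a number $d_t$ satisfying

$$d_1=w(\beta^1_1-q),\qquad d_{t+1}=d_t+\mathbf 1\{j_t=1\}-q.$$

For $t>k$, player 2 chooses action 1 exactly when he remembers at least $m$ ones.

*Part 1.* If the players coordinate in a period $t>k$, they do so forever. Suppose that this never happens. Put $s_t=\mathbf 1\{i_t=1\}$ and $C_t=s_{t-k}+\dots+s_t$. For $t>k$ we have $s_{t+1}=1$ exactly when $C_t-s_{t-k}\le m-1$.

Thus $C_t<m$ implies $s_{t+1}=1$, $C_t>m$ implies $s_{t+1}=0$, and $C_t=m$ implies $C_{t+1}=m$. Hence $C_t=m$ eventually, and $s_t=1$ with frequency $m/(k+1)$.

On the other hand, $d_t\ge0$ falls by $q$ when $s_t=1$, and $d_t\le0$ rises by $1-q$ when $s_t=0$. So $d_t$ is bounded, which forces this frequency to be $1-q$. This is a contradiction.

*Part 2.* Choose $d_1\in(-q,1-q)$ with $(k+1)d_1$ not an integer, and let $\beta^2_1=1-\beta^1_1$. For $t\le k$, player 2's counterpart of $d_t$ equals $-d_t$, so the players miscoordinate.

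While they miscoordinate, $d_t$ rotates by $-q$ modulo 1 in the interval $(-q,1-q)$. It never vanishes, and it has period $k+1$ with $m$ positive values in each period. For $t>k$, player 2 therefore remembers $m-s_t$ ones, and the miscoordination continues. Only finitely many strict inequalities are involved, so the path is the same for nearby beliefs. ■

Part 2 includes pure coordination games, so Theorem A of SH needs "almost every game" in place of "every game".[^2] Part 1 shows that the corrected statement is true. Against the shortest recall it survives a third action.

[^2]: The integrality argument in their proof leaves out the initial belief.

**Proposition 2:** Let $k=1$. In almost every 3x3 coordination game the players coordinate from some period on, for all initial beliefs and weights.

**Proof:** Outside a null set of games the following hold.

- (a) The entries in each column of $A$ are distinct.
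- (b) Rows $a\ne b$ give different payoffs against the equal mixture of columns $a$ and $b$.
- (c) No mixed strategy that equalizes all three rows has a coordinate equal to $1/2$ or $1/3$.

From period 2 on, $j_t=i_{t-1}$, and coordination is permanent once it occurs. Suppose it does not occur, so that player 1 never repeats an action. His alternations $a,b,a,b,\dots$ have bounded length. Indeed, along an alternation $u_a-u_b$ keeps changing sign, while by (b) it moves by the same nonzero amount every two periods.

Let $\omega(a)\ne a$ be player 1's worst reply to $a$, and let $a,b,c$ be distinct. If he plays $a,b,c$ consecutively, then column $a$ lets $c$ catch up with $b$. Hence $\omega(a)=b$. If he plays $b,a,b,c$, then in addition columns $b$ and $a$ together let $c$ catch up with $a$:

$$A(c,b)+A(c,a)\ge A(a,b)+A(a,a).$$

Since $A(c,a)<A(a,a)$, this gives $\omega(b)=a$.

If $\omega$ is a 3-cycle, the string $b,a,b,c$ is impossible. Then $b,a,b$ would start an endless alternation, so the play is eventually 3-periodic. Otherwise we may relabel so that $\omega(1)=2$ and $\omega(2)=\omega(3)=1$. Then $2,3,1$ and $3,2,1$ are impossible. So 2 and 3 are eventually never adjacent, and action 1 is played in every second period.

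In both cases all three actions recur with bounded gaps, so the differences between player 1's scores are bounded. Any limit point of his beliefs then equalizes the rows and has first coordinate $1/3$ or $1/2$. This contradicts (c). ■

Long recall is different. Let $G_\varepsilon$ be the game

$$\begin{array}{c|ccc} &1&2&3\\ \hline 1&(\varepsilon,\varepsilon)&(0,-3)&(-1,0)\\ 2&(-1,0)&(\varepsilon,\varepsilon)&(0,-3)\\ 3&(0,-4)&(-1,0)&(\varepsilon,\varepsilon)\end{array}$$

It is a coordination game for every $\varepsilon>0$. We study all games whose payoffs are within a small $\eta$ of those of $G_0$. Put

$$h=k/14,\qquad E=1+\eta k.$$

All constants implicit in $O(\cdot)$ are absolute.

Read actions modulo 3 and define the *losses* $\lambda_a=-u_{a+1}$ and $\mu_a=-v_{a+1}$. A player chooses $a+1$ when his $a$-th loss is the smallest. Over any stretch of at most $2k$ periods, $\lambda_a$ increases by the number of times player 2 chooses $a$, up to $O(E)$. For $t>k$,

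$$\mu(t)=(3W_1,\,3W_2,\,4W_3)+O(E),$$

where $W_a$ is the number of times $a$ appears in player 2's memory.

Call a period $T>k$ a *checkpoint* if $i_T=3$ and player 1's preceding actions end with at least $6h$ ones followed by $y\ge1$ twos. He has just switched from 2 to 3, so $0\le\lambda_1(T)-\lambda_2(T)\le2$. Put $x=\lambda_3(T)-\lambda_2(T)$. The *deviation* at the checkpoint is

$$z=(x-h,\;y-7h).$$

We measure it in the norm $\|z\|^2=133z_1^2+40z_1z_2+51z_2^2$.

**Lemma 1:** There are constants $\delta_0>0$ and $C\ge1$ with the following property. If $T$ is a checkpoint with $\|z\|+E\le\delta_0k$, then the play from $T$ on begins with six consecutive runs of the profiles

$$(3,1),\quad(3,2),\quad(1,2),\quad(1,3),\quad(2,3),\quad(2,1).$$

Let the $r$-th run end just before period $T+t_r$. Then

$$(t_1,\dots,t_6)=h(3,4,9,11,15,18)+O(\|z\|+E).$$

Moreover, $T+t_6$ is a checkpoint, and its deviation satisfies $\|z'\|\le0.99\|z\|+CE$.

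We call these six runs a *lap*.

**Proof:** Write $D=\|z\|+E$ and $s=t-T$, and subtract $\lambda_2(T)$ from all of player 1's losses. Since $\delta_0$ is small, any $O(D)$ term is negligible compared with $h$.

*Step 1: the first periods.* For $0\le s\le2h$, as long as player 1 stays at 3, we have

$$W_1\ge5h-O(D),\qquad W_2\ge7h-O(D),\qquad W_3\le2h+O(D).$$

So $\mu_3$ is strictly the smallest and player 2 chooses 1. Consequently $\lambda_1-\lambda_2$ increases while $\lambda_3-\lambda_2=h+O(D)$, and player 1 does stay at 3. By time $s=2h$, everything older than the run of ones has left player 2's memory.

*Step 2: the reference lap.* As long as the play follows the stated pattern, we have, up to $O(E)$,

$$\lambda=\begin{cases}(s,\;0,\;x), &0\le s\le t_1,\\ (t_1,\;s-t_1,\;x), &t_1\le s\le t_3,\\ (t_1,\;t_3-t_1,\;x+s-t_3), &t_3\le s\le t_5,\\ (t_1+s-t_5,\;t_3-t_1,\;x+t_5-t_3), &t_5\le s\le t_6.\end{cases}$$

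Likewise,

$$W=\begin{cases}(k-y-s,\;y,\;s), &2h\le s\le t_2,\\ (k-y-t_2,\;y,\;t_2), &t_2\le s\le k-y,\\ (s-t_2,\;k-s,\;t_2), &k-y\le s\le t_4,\\ (t_4-t_2,\;k-t_4,\;t_2), &t_4\le s\le k,\\ (t_4-t_2,\;s-t_4,\;k+t_2-s), &k\le s\le k+t_2.\end{cases}$$

Substitute $x=h$, $y=7h$ and the *reference times* $h(3,4,9,11,15,18)$. This gives the following *reference losses*, which are linear between consecutive rows.

| $s/h$ | $\lambda/h$ | $\mu/h$ | switch |
|---|---|---|---|
| 2 | (2, 0, 1) | (15, 21, 8) | |
| 3 | (3, 0, 1) | (12, 21, 12) | player 2, from 1 to 2 |
| 4 | (3, 1, 1) | (9, 21, 16) | player 1, from 3 to 1 |
| 7 | (3, 4, 1) | (9, 21, 16) | |
| 9 | (3, 6, 1) | (15, 15, 16) | player 2, from 2 to 3 |
| 11 | (3, 6, 3) | (21, 9, 16) | player 1, from 1 to 2 |
| 14 | (3, 6, 6) | (21, 9, 16) | |
| 15 | (3, 6, 7) | (21, 12, 12) | player 2, from 3 to 1 |
| 18 | (6, 6, 7) | (21, 21, 0) | player 1, from 2 to 3 |

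Except at the six reference times, the prescribed action of each player is his unique best reply in this table. At each reference time exactly one player is indifferent, and only between the action he leaves and the action he takes up.

*Step 3: the actual play follows the pattern.* We argue by induction on the runs. Suppose the earlier runs have ended within $O(D)$ of their reference times. Changing one action in the history changes each loss by $O(1)$. So during the current run, up to its reference end, the actual losses are within $O(D)$ of the reference losses. At distance at least $h/4$ from the reference times, both players' choices have a margin of at least a fixed multiple of $h$. No switch occurs there.

Within $h/4$ of a reference time, such a margin still excludes the switching player's third action and fixes his opponent's action. If the switching player is player 2, the action leaving his memory is also constant there. It is 1, 2 and 3 near $s=3h$, $9h$ and $15h$, respectively.

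Hence the difference between the two competing losses moves in one direction, by at least $1/2$ per period. It is $O(D)$ at the reference time. The player therefore switches exactly once, within $O(D)$ of that time, when the two losses differ by $O(1)$. An exact tie can move the switch by only one period. This completes the induction. For the sixth switch we follow the play only until it occurs.

The lap's run of ones has length $t_4-t_2=7h+O(D)\ge6h$. Thus $T+t_6$ is a checkpoint.

*Step 4: the return map.* Equating the competing losses at the six switches gives, up to $O(E)$,

$$\begin{aligned}3(k-y-t_1)&=4t_1, & t_2-t_1&=x,\\ t_3-t_2&=k-t_3, & x+t_4-t_3&=t_1,\\ 3(t_5-t_4)&=4(k+t_2-t_5), & t_1+t_6-t_5&=t_3-t_1.\end{aligned}$$

At the new checkpoint, $x'=x+t_5-2t_3+t_1+O(E)$ and $y'=t_6-t_4$. Solving, again up to $O(E)$,

$$t_1=\frac{3(k-y)}7,\qquad t_5=\frac{11k+17t_1+5x}{14},\qquad x'=t_5-k,\qquad y'=t_5-3t_1+x.$$

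This affine map fixes $(x,y)=(h,7h)$. Therefore

$$z'=Rz+O(E),\qquad R=\frac1{98}\begin{pmatrix}35&-51\\133&75\end{pmatrix},\qquad \det R=\frac{48}{49}.$$

Our norm satisfies $\|z\|^2=98\det(z,Rz)$. Hence $\|Rz\|^2=\frac{48}{49}\|z\|^2$, and $\sqrt{48/49}<0.99$. ■

The inequality of player 2's fines is what produces the contraction. With equal fines the same calculation gives determinant one.

The next lemma leads the players into the cycle and computes their payoffs. Initial beliefs enter only through $\lambda(1)$ and $\mu(1)$. Write $\bar u=(u_1-u_3,\,u_2-u_3)$.

**Lemma 2:** There are $\zeta>0$ and $k_0$ such that the following holds for every $k\ge k_0$ and every game within $\zeta$ of $G_0$. Suppose that, after adding a constant to each player's losses, $\lambda(1)$ and $\mu(1)$ are within $\zeta k$ of

$$h(11,14,3)\quad\text{and}\quad h(54,12,24).$$

Then:

1. The players never coordinate.
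2. Player 2 falls below his minmax payoff.
3. Player 1 falls below his minmax payoff, unless $\bar u(1)$ belongs to a null set that depends only on the game and on $k$.

**Proof:** *Part 1.* Put $s=t-1$. The reference losses for the opening periods are as follows.

| $s/h$ | $\lambda/h$ | $\mu/h$ | next profile |
|---|---|---|---|
| 0 | (11, 14, 3) | (54, 12, 24) | (1, 3) |
| 8 | (11, 14, 11) | (78, 12, 24) | (2, 3) |
| 12 | (11, 14, 15) | (78, 24, 24) | (2, 1) |
| 14 | (13, 14, 15) | (78, 30, 24), replaced by (24, 18, 0) | (2, 1) |
| 15 | (14, 14, 15) | (21, 21, 0) | (3, 1) |

At $s=14h=k$ player 2 discards his initial belief, and his third loss remains the smallest by a wide margin. Each of the three switches involves one player and two actions, and the competing losses cross monotonically.

The argument of Step 3 above therefore applies, with errors $O(\zeta k+1)$. Without coordinating, the players reach a checkpoint near period $15h$ with $\|z\|=O(\zeta k+1)$.

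Fix a small $\delta\le\delta_0/2$. Choose $\zeta$ and $1/k_0$ so small that $CE\le\delta k/100$ and $\|z\|\le\delta k$ at this first checkpoint. By Lemma 1, $\|z\|\le\delta k$ implies

$$\|z'\|\le0.99\,\delta k+\delta k/100=\delta k.$$

So the laps continue forever, and none contains a diagonal profile.

*Part 2.* In the reference lap of $G_0$, player 2 pays 4 during the first run and 3 during the third and fifth. His average payoff is

$$-\frac{4\cdot3+3\cdot5+3\cdot4}{18}=-\frac{13}6.$$

His minmax payoff in $G_0$ is $-\max_p\min(3p_1,3p_2,4p_3)=-12/11$. His average over any actual lap is within $O(\delta+\zeta)$ of $-13/6$, and his actual minmax payoff is within $\zeta$ of $-12/11$. The claim follows for small $\delta$ and $\zeta$.

*Part 3.* In $G_0$ the matrix $A$ is minus a permutation matrix. For every nearby $A$ there are therefore completely mixed strategies $p^*,q^*$ and a number $\nu$ such that $A(p^*,a)=A(a,q^*)=\nu$ for all $a$. Thus $\nu$ is player 1's minmax payoff.

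Every lap lasts at most $19h$ periods, and player 1 uses all three actions in it. So $\bar u(t)$ stays in a bounded set $K$, which can be chosen to depend only on $k$. Since $\sum_ap^*_au_a(t)-\nu t$ is constant, $\max_au_a(t)/t\to\nu$.

We use the accounting of Fudenberg and Levine (1995) and Monderer, Samet and Sela (1997). Put $r_t=u_{i_{t+1}}(t+1)-u_{i_t}(t+1)\ge0$. Then

$$\sum_{t=1}^nA(i_t,j_t)=\max_au_a(n+1)-\max_au_a(1)-\sum_{t=1}^nr_t.$$

It suffices to show that $\liminf_n\frac1n\sum_{t\le n}r_t>0$. Player 1 switches with lower frequency at least $3/(19h)>2/k$. We show that not too many of these switches are near ties.

Let $g_j$ be the change in $\bar u$ caused by column $j$. The vectors $g_1-g_3$ and $g_2-g_3$ are close to $(1,-1)$ and $(2,1)$, so they generate a lattice $\Lambda\subset\mathbb R^2$. Whatever the players do,

$$\bar u(t)\equiv\bar u(1)+(t-1)g_3\pmod\Lambda.$$

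Modulo $\Lambda$, the scores thus follow a rotation of the torus $\mathbb R^2/\Lambda$.

Consider the points of $K$ at which two scores differ by at most $1/l$, and let $F_l$ be their image in the torus. The sets $F_l$ decrease, and their normalized Haar measures tend to zero. By Birkhoff's ergodic theorem, the frequency $f_l(\xi)$ with which the orbit of $\xi$ visits $F_l$ exists for almost every $\xi$. Its integral is the measure of $F_l$. Since $f_l$ decreases in $l$, it tends to zero almost everywhere.

Hence, for almost every $\bar u(1)$, some $l$ satisfies $f_l(\bar u(1))<1/k$. A switch with $r_t\le1/l$ places $\bar u(t+1)$ in $F_l$. So the switches with $r_t>1/l$ have lower frequency at least $1/k$, and

$$\liminf_n\frac1n\sum_{t\le n}r_t\ge\frac1{kl}>0.\qquad■$$

It remains to obtain the required initial losses from initial beliefs.

**Theorem A:** There are a nonempty open set $\mathcal U$ of 3x3 coordination games, a nonempty open set $\mathcal V$ of pairs of initial beliefs, and an integer $k_0$ with the following property. For every $k\ge k_0$, with weight $w=2k$, and in every game of $\mathcal U$:

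1. For all beliefs in $\mathcal V$, the players never coordinate.
2. For all beliefs in $\mathcal V$, the BFP player falls below his minmax payoff.
3. For almost all beliefs in $\mathcal V$, the FP player falls below his minmax payoff.

**Proof:** Take $\beta^1=(11,14,3)/28$ and $\beta^2=(18,4,6)/28$. Since $w=28h$, in $G_0$ these beliefs give exactly the initial losses in Lemma 2. Changing payoffs and beliefs by at most $\eta$ changes these losses by $O(\eta k)$.

Lemma 2 therefore applies, for all $k\ge k_0$, on fixed open neighborhoods of $G_0$ and of $(\beta^1,\beta^2)$. Let $\mathcal V$ be the second neighborhood, and let $\mathcal U$ consist of the coordination games in the first. The set $\mathcal U$ is open and contains $G_\varepsilon$ for small $\varepsilon>0$.

Finally, the affine map $\beta^1\mapsto\bar u(1)$ has rank two. So the exceptional set in Lemma 2 corresponds to a null set of beliefs. ■

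An additional action, which is never played, can do the work of the large weight. This gives the result in exactly the model of SH.

**Theorem B:** Let $w=1$, $k\ge k_0$ and $N\ge4$. There are a nonempty open set of NxN coordination games and an open neighborhood of the uniform initial beliefs, both depending on $k$ and $N$, for which conclusions 1–3 of Theorem A hold.

**Proof:** On the actions $1,2,3$ use $G_\varepsilon$ with $0<\varepsilon<\zeta$. Let both initial beliefs be uniform on all $N$ actions. Below, $a$ ranges over $\{1,2,3\}$ and $n,n'$ over $\{4,\dots,N\}$. We define the remaining payoffs in three steps.

First choose $A(a,n)$ and $B(n,a)$ so that the initial losses of the first three actions are, up to additive constants, exactly those in Lemma 2. Adding a common constant makes all these new payoffs positive.

Next put $A(n,n')=B(n,n')=0$ for $n\ne n'$. Take $A(n,n)$ and $B(n,n)$ larger than all payoffs defined so far.

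Finally put $A(n,a)=B(a,n)=-H$. For large $H$ this is a coordination game. Each new action starts with a score far below those of the first three actions, and it falls further behind whenever the opponent chooses one of the first three. After period $k$, it is also strictly inferior for player 2 against any memory consisting of those three actions. By induction, no new action is ever played.

These properties persist under small changes of all payoffs and initial beliefs. Lemma 2 then governs the play in the 3x3 subgame, and the map $\beta^1\mapsto\bar u(1)$ again has rank two.

It remains to compare minmax payoffs. By the minimax theorem, each player has a mixed strategy on $\{1,2,3\}$ that guarantees his minmax payoff in the subgame, which is negative. Against the new actions this strategy earns a positive payoff. So his minmax payoff in the full game is at least that in the subgame, and conclusions 2 and 3 carry over. ■

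In almost every game of $\mathcal U$, a FP player coordinates with a partner who remembers one period, whatever the initial beliefs and weights. Yet he can fail forever with a partner who remembers many. We have not determined the shortest recall for which a robust failure occurs, nor whether one occurs in 3x3 games when $w=1$.
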